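# Compression Noise Finds Local Minima in Federated Learning with Client-Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client-variance reduction drives the noise of compression and client sampling to zero. Noise, however, is what usually lets a first-order method leave a saddle point. We ask whether the vanishing noise that remains in FRECON, the method of Zhao, Burlachenko, Li and Richtárik, is still sufficient. The answer depends on the compressor, and its variance parameter $\omega$ does not decide it. With Gaussian sketching or subtractively dithered quantization, FRECON with clipped steps finds and certifies an $(\epsilon,\sqrt{\epsilon})$-second-order stationary point in $\tilde O\big(\frac{(1+\omega)N}{S}+\frac1{\epsilon^2}+\frac{(1+\omega)\sqrt N}{S\epsilon^2}\big)$ rounds, where $S$ of the $N$ clients take part in each round. It uses no injected noise, no Hessian information and no full participation. Apart from a warm-up and logarithmic factors, this is FRECON's first-order rate. With RandK, natural compression or no compression, the same method can need exponentially many rounds from every point of an open set.

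## 1 Introduction

In federated learning, a server trains a model on data that stays with $N$ clients. The task is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},\tag{1.1}$$

where only client $i$ can evaluate the nonconvex loss $f_i$. The losses may differ arbitrarily. In each round the server reaches $S$ random clients, which reply with compressed vectors.

### 1.1 Compression with client-variance reduction

Compression and client sampling both add noise to the server's gradient estimate. DIANA [2] and MARINA [3] make the compression noise vanish by compressing differences. Zhao et al. [1] introduced COFIG and FRECON, which also remove the sampling noise without ever contacting all clients at once. With

$$\Gamma:=1+\frac{(1+\omega)\sqrt N}{S},$$

FRECON reaches $\mathbb E\|\nabla f(x)\|\le\epsilon$ in $O(\Gamma/\epsilon^2)$ rounds. DASHA-PP [4] has a comparable guarantee. These bounds see the compressor only through $\omega$, and they allow the output to be a saddle point.

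### 1.2 Methods for escaping saddle points

Gradient descent can take exponential time to pass a sequence of saddles, even from a random start [7]. There are three standard remedies.

The first is to *inject noise* [5, 6]. This has been combined with variance reduction [8, 9, 10] and, separately, with compression [11, 12]. Power-EF [12] handles heterogeneous clients and compression, but needs full participation. The second is to *search for negative curvature*, for example with Hessian–vector products [13, 14].

The third is to *use noise that is already present*. The analyses of SGD in [15, 16] assume a lower bound on that noise. Closest in spirit to our work, Bo and Wang [17] escape saddles in decentralized optimization with a quantizer designed so that its error persists. Avoidance theorems without such a lower bound exist [18], but they are asymptotic.

**Table 1.** Client contacts (rounds times $S$) for $L,\rho,\Delta=\Theta(1)$ and curvature tolerance $\sqrt\epsilon$, omitting logarithms. PP and FP stand for partial and full participation. For finite-sum methods, one component query counts as one contact.

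| Method | Stationarity | Contacts | Compressed | Participation | Escape device |
|---|---|---|---|---|---|
| FRECON [1] | first order | $(1+\omega)\sqrt N/\epsilon^2$ | yes | PP | none |
| SSRGD [9] | second order | $\sqrt N/\epsilon^2+N/\epsilon^{3/2}$ | no | periodic FP | injected noise |
| SLEDGE [10] | second order | $N+\sqrt N/\epsilon^2+1/\epsilon^3$ | no | FP once | injected noise |
| FastCubic [13] | second order | $N/\epsilon^{3/2}+N^{3/4}/\epsilon^{7/4}$ | no | periodic FP | Hessian–vector products |
| PathVR [14] | second order | $N+\sqrt N/\epsilon^2+1/\epsilon^{5/2}$ | no | periodic FP | Hessian–vector products |
| Power-EF [12]$^{(1)}$ | second order | $\frac1{\epsilon^4}+\frac{N}{\mu^{3/2}\epsilon^3}+\frac{N(\mu N+1)}{\mu^3\epsilon^{5/2}}$ | yes | FP | injected noise |
| **Theorem 3.1**$^{(2)}$ | second order | $(1+\omega)(N+\sqrt N/\epsilon^2)$ | yes | PP | none added |

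(1) Here $\mu$ is the parameter of a contractive compressor. Power-EF allows stochastic local gradients, whereas we use exact ones. (2) For any $S\le(1+\omega)\sqrt N$.

In FRECON there is no lower bound on the noise. It is proportional to recent changes of the local gradients, so it dies out as the method approaches a saddle. This leads to our question.

> *After client-variance reduction, is enough compression noise left to escape saddle points?*

### 1.3 Our contributions

1. For a class of *dispersive* compressors, FRECON with clipped steps finds an approximate local minimum at essentially its first-order cost (Theorem 3.1). To our knowledge, this is the first second-order guarantee that combines compression, partial participation and arbitrary heterogeneity, with or without injected noise.
2. The server can certify the local minimum from the norms of two vectors it already computes. Since the noise vanishes, the same run then converges linearly on strict-saddle problems (Corollary 3.2).
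3. For RandK and natural compression, the two compressors in the experiments of [1], the method can need $e^{\Omega(d)}$ rounds (Theorem 4.1). Two compressors with the same message size and nearly the same $\omega$ can thus differ exponentially.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random vector, and $d_{\rm TV}$ for the total variation distance between laws. The notation $\tilde O$ hides powers of the logarithm $\iota$ defined in Section 3.2.

### 2.1 Assumptions about the functions

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz and each $\nabla^2f_i$ is $\rho$-Lipschitz. Clients compute exact local gradients.

**Assumption 2.2 (Starting point).** We have $f(x^0)-\inf f\le\Delta$, $\max_i\|\nabla f_i(x^0)\|\le G$, and $\|\nabla f(x^0)\|\ge\epsilon$.

The constant $G$ appears only inside logarithms. Some nonstationarity of $x^0$ is necessary: if all $\nabla f_i(x^0)=0$, every message is zero forever.

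A point $x$ is an *$(\epsilon,\gamma)$-second-order stationary point* (SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$. We take $0<\gamma\le L$.

### 2.2 Compression operators

As in [1], an *$\omega$-compression operator* satisfies $\mathbb E\,\mathcal C(a)=a$ and $\mathbb E\|\mathcal C(a)-a\|^2\le\omega\|a\|^2$. All calls use independent randomness.

**Definition 2.3 (Dispersive compressor).** An $\omega$-compression operator is *$B$-dispersive* if it can be represented in law as $\mathcal C(a;\zeta)$, with a random seed $\zeta$, so that for all $a,a',y$ and $p\ge2$,

$$\|\mathcal C(a;\zeta)-\mathcal C(a';\zeta)-(a-a')\|_p\le p\sqrt\omega\,\|a-a'\|,\tag{D1}$$

$$d_{\rm TV}\big(\mathcal C(a),\,\mathcal C(a)+y\big)\le B\|y\|/\|a\|\qquad(a\neq0).\tag{D2}$$

The name follows the dispersive noise of [16], but (D2) is relative to the input and allows the noise to vanish. The constant $B$ also appears only inside logarithms.

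**Proposition 2.4.** *The following compressors, whose seeds are shared with the server, are dispersive.*

*(a) Gaussian sketching. Let $R$ be a $K\times d$ standard Gaussian matrix, $3\le K\le d$. The client sends $Ra$, and $\mathcal C(a)=R^\top Ra/K$. Here $\omega=(d+1)/K$ and $B=2K\sqrt d$.*

*(b) Subtractively dithered quantization. Let $U$ be uniform on $[0,1)^d$ and $k\ge1$. The client sends $\|a\|$ and $n=\lfloor ka/\|a\|+U\rfloor$, and $\mathcal C(a)=\frac{\|a\|}k(n-U+\frac12\mathbf 1)$, with $\mathcal C(0)=0$. Here $\omega=d/(12k^2)$ and $B=k\sqrt d$.*

The message in (b) is exactly that of QSGD [20]. Only the decoder differs, by subtracting the dither [21]. The proof is in Appendix A.

## 3 Clipped FRECON: Local Minima without Injected Noise

Section 3.1 describes the method, Section 3.2 states its guarantees, and Section 3.3 explains the proof.

### 3.1 The algorithm

**Algorithm 1 (Clipped FRECON).** Set $g^0=h^0=h_i^0=0$. For $t=0,1,2,\dots$:

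1. Set $\eta_t=0$ if $t<T_0$, and $\eta_t=\eta\min\{1,\theta/\|g^t\|\}$ otherwise. Let $x^{t+1}=x^t-\eta_tg^t$.
2. Draw a uniform set $\mathcal S^t$ of $S$ clients and send them $x^{t+1}$ and $x^t$.
3. Each $i\in\mathcal S^t$ sends
$$q_i^t=\mathcal C\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big),\qquad u_i^t=\mathcal C\big(\nabla f_i(x^t)-h_i^t\big),$$
and sets $h_i^{t+1}=h_i^t+\alpha u_i^t$. The other clients keep their shifts $h_i$.
4. The server forms $q^t=\frac1S\sum_{i\in\mathcal S^t}q_i^t$ and $u^t=\frac1S\sum_{i\in\mathcal S^t}u_i^t$, and sets
$$g^{t+1}=q^t+(1-\lambda)g^t+\lambda(u^t+h^t),\qquad h^{t+1}=h^t+\tfrac{\alpha S}Nu^t.$$

Call round $t$ *loud* if $\|q^t\|\ge r$, and *calm* if $\|g^t\|\le\theta$.

**Stopping rule.** As soon as a loud round $t$ is followed by $W$ calm rounds $t+1,\dots,t+W$, return $x^{t+1}$.

Steps 2–4 are those of FRECON. The update differs only in its step size, which is zero during a warm-up and is then clipped as in SPIDER [19]. For the stopping rule, the server stores one candidate point and a counter.

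### 3.2 Convergence results

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Take

$$\iota\ge C_0\log\Big(2+d+N+\omega+B+\frac1\delta+\frac L\gamma+\frac G\epsilon+\frac{L\Delta}{\epsilon^2}+\frac{\rho\epsilon}{\gamma^2}\Big),$$

and set

$$\begin{gathered}
\alpha=\frac1{\iota^3(1+\omega)},\qquad \lambda=\frac{\alpha S}{\iota N},\qquad \eta=\frac1{\iota^7L\Gamma},\qquad \theta=\min\Big\{\frac\epsilon2,\frac{\gamma^2}{\iota^4\rho}\Big\},\\
r=2^{-\iota/5}\theta,\qquad T_0=\lceil\iota/\lambda\rceil,\qquad W=\lceil\iota/(\eta\gamma)\rceil .
\end{gathered}\tag{3.1}$$

We have not optimized the powers of $\iota$.

**Theorem 3.1 (Second-order convergence).** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal C$ be $B$-dispersive. With probability at least $1-\delta$, Algorithm 1 with parameters (3.1) returns an $(\epsilon,\gamma)$-SOSP within*

$$T:=T_0+2W+\Big\lceil\frac{300\,\iota\Delta}{\eta\theta^2}\Big\rceil=\tilde O\left(\frac{(1+\omega)N}S+\Big(1+\frac{(1+\omega)\sqrt N}S\Big)\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\rho^2\Delta}{\gamma^4}+\frac L\gamma\Big)\right)$$

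*communication rounds.*

The first term pays for the warm-up, and the term $L/\gamma$ pays for the certificate. For the usual choice $\gamma=\sqrt{\rho\epsilon}$, the rest is $\tilde O(\Gamma L\Delta/\epsilon^2)$. The theorem holds for every $S\ge1$.

With $k=\sqrt d$, the quantizer has $\omega=1/12$ and sends $O(d)$ bits and one scalar. In the normalization of Table 1, the number of contacts is then $\tilde O(N+\sqrt N/\epsilon^2)$. This removes the additional terms of the uncompressed methods SSRGD and SLEDGE. It equals the complexity that Zhou [14] proves optimal for $\epsilon\gtrsim1/N$, although his function class is larger, since it constrains only the average Hessian. For smaller $\epsilon$, FastCubic needs fewer queries, at the price of full participation and Hessian–vector products.

**Corollary 3.2 (Linear convergence).** *Suppose also that every $(\epsilon,\gamma)$-SOSP satisfies $\nabla^2f(x)\succeq\gamma I$, and let Algorithm 1 continue instead of stopping. With probability at least $1-\delta$, there is a local minimizer $x^*$ such that for $T\le t\le2^{\iota/2}$,*

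$$\|x^t-x^*\|^2\le\frac{16\theta^2}\gamma\Big(\frac1\gamma+\frac\eta\lambda\Big)\Big(1-\frac{\min\{\eta\gamma,\lambda\}}{32}\Big)^{t-T}.$$

Reaching distance $\epsilon'$ therefore takes $\tilde O\big(\frac{(1+\omega)N}S+\frac{\Gamma L}\gamma\big)\log\frac1{\epsilon'}$ further rounds, once $\iota$ is increased by $O(\log\log\frac1{\epsilon'})$.

### 3.3 Proof sketch and technical novelty

We compare runs that differ along the most negative eigenvector of the Hessian. This coupling is due to Jin et al. [6] and was adapted to variance reduction in [8, 9, 10]. Three further steps are needed here.

*Finding a perturbation.* FRECON sends two independent messages, and $q_i^t$ is never written into a shift. Its noise therefore moves $g^{t+1}$ while the model $x^{t+1}$ and all $N$ shifts stay fixed. Every loud round acts as a perturbation of this kind (Lemma B.3).

*Following the perturbation.* A perturbation of $g$ first decays at rate $\lambda$ and only later grows. Meanwhile it creates compression errors in all directions and in all shifts. If the most negative eigenvalue is $-\mu$, we control all of these errors by the single envelope

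$$\frac{(1+\eta\mu)^k}{1+(\lambda+\eta\mu)k}$$

(Lemma B.2). This requires neither a restart nor a lower bound on $S$.

*Showing that noise is present when needed.* Without loud rounds, the true gradient hardly changes, even though most clients are unobserved (Lemma B.4). The gradient therefore cannot pass from large to small without causing a loud round. This fact replaces the lower bound on the noise assumed in earlier work.

The complete proofs are in Appendices B and C.

## 4 Coordinatewise Compressors: Exponentially Slow Escape

Call $\mathcal C$ *$m$-coordinatewise* if $\mathcal C(a)_j=\xi_ja_j$ with $0\le\xi_j\le m$ and $\mathbb E\xi_j=1$. The law of $\xi$ may depend on $a$. Examples are the identity ($m=1$), natural compression [22] ($m=2$), and RandK ($m=d/K$).

**Theorem 4.1 (Exponential lower bound).** *For each $m\ge1$ there is $c_m>0$ with the following property. For every $d\ge2$ there is $f:\mathbb R^d\to\mathbb R$ with $L,\rho=O(1)$ and $\sup f-\inf f=O(d)$ such that $\|\nabla f\|\ge1$ on the box*

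$$\mathcal B=\big\{x:\ 1<x_1<2,\ \ |x_j|<1/(10\sqrt d)\text{ for }j\ge2\big\}.$$

*Run Algorithm 1 with $N=S=1$ from any $x^0\in\mathcal B$, using an $m$-coordinatewise compressor, $\alpha\le1/m$, $0<\lambda\le\alpha/4$, and any adapted step sizes $0\le\eta_t\le c_m\lambda$. With probability at least $0.9$, no iterate $x^t$ with $t<(13/12)^{d-1}$ is a $(\frac12,\frac12)$-SOSP.*

For fixed $m$ and large $d$, these conditions include the parameters (3.1). Hence clipping and warm-up do not explain the escape in Theorem 3.1.

As an example, take $K=d/20$, the ratio used in the neural network experiments of [1]. On this function RandK needs $e^{\Omega(d)}$ rounds, while a Gaussian sketch with the same number of entries needs $\tilde O(d)$. Sending exact gradients is exponentially slow as well.

The construction uses the mechanism of Du et al. [7]: time spent at one saddle brings the iterate closer to the stable manifold of the next. Appendix D shows that this mechanism survives the compression noise and the memory of FRECON.

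## 5 Conclusion

Client-variance reduction leaves enough noise to find and certify local minima, provided the compressor spreads its error in all directions. Coordinatewise compressors do not, and can be exponentially slower at essentially the same $\omega$. Our positive result uses exact local gradients and clipped steps. We do not know whether clipping can be removed.

## Appendix A. Proof of Proposition 2.4

**(a)** By linearity and rotation invariance, take $a=(1,0,\dots,0)$. Then $K\mathcal C(a)$ has the law of $(Q,\sqrt QZ)$, with independent $Q\sim\chi_K^2$ and $Z\sim\mathcal N(0,I_{d-1})$. This gives unbiasedness and $\omega=(d+1)/K$.

Gaussian hypercontractivity [23, Chapter 5] gives $\|Y\|_p\le(p-1)\|Y\|_2$ for every polynomial $Y$ of degree at most two in Gaussian variables. Apply it to each coordinate of $\mathcal C(a)-a$ and use Minkowski's inequality in $L^{p/2}$. By linearity, this proves (D1).

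The density of $(Q,\sqrt QZ)$ is $\varphi(q,z)\propto q^{(K-d-1)/2}\exp(-q/2-\|z\|^2/(2q))$ for $q>0$. Extended by zero, it is smooth away from the origin. Since $\mathbb E[1/Q]=1/(K-2)\le1$,

$$\int\|\nabla\varphi\|\le\mathbb E\Big[\frac{\|Z\|}{\sqrt Q}+\frac{K-2}{2Q}+\frac12+\frac{|\|Z\|^2-(d-1)|}{2Q}\Big]\le\sqrt d+1+\sqrt{d/2}\le3\sqrt d.$$

Translation by $Ky$ thus changes the law by at most $\frac32K\sqrt d\,\|y\|$ in total variation. This proves (D2).

**(b)** For real $z$, the variable $\lfloor z+U_j\rfloor-U_j+\frac12-z$ is uniform on $(-\frac12,\frac12]$. Hence $\mathcal C(a)$ has the law of $\mathcal C(a;\zeta)=a+\|a\|\zeta/k$, with $\zeta$ uniform on the centered unit cube. This gives unbiasedness and $\omega=d/(12k^2)$. The vector in (D1) has norm at most $\frac{\sqrt d}{2k}\|a-a'\|=\sqrt{3\omega}\,\|a-a'\|$. Finally, translating a cube of side $\|a\|/k$ by $y$ changes its uniform law by at most $k\sum_j|y_j|/\|a\|\le k\sqrt d\,\|y\|/\|a\|$. ∎

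## Appendix B. Proof of Theorem 3.1

### B.1 Conventions

We let the algorithm run forever and study when the stopping rule first applies. The law of a run depends only on the laws of the $\mathcal C(a)$, so we may use the representation in Definition 2.3.

Put $P=2^{\iota/20}$, so that $r=\theta P^{-4}$. For large $C_0$ we have $\iota\ge400$ and

$$P\ge\max\{T+1,\ N+1,\ BS,\ 2+2\iota\sqrt\omega,\ 13\iota^6\Gamma G/\theta,\ 1/\delta\}.$$

This holds because each entry is polynomial in $\iota$ and in the argument of the logarithm that defines $\iota$. In particular $\sum_{j=1}^T1/j\le\iota$.

Let $\mathcal F_t$ be the history before $\mathcal S^t$ is drawn. The following vectors are $\mathcal F_t$-measurable:

$$c_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t),\qquad a_i^t=\nabla f_i(x^t)-h_i^t,\qquad e^t=g^t-\nabla f(x^t).$$

Since $h^t=\frac1N\sum_ih_i^t$, they satisfy

$$\begin{aligned}
a_i^{t+1}&=a_i^t-\alpha\mathbf 1_{i\in\mathcal S^t}\,\mathcal C(a_i^t;\zeta_i^t)+c_i^t,\qquad\quad e^{t+1}=(1-\lambda)e^t+\xi^t,\\
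\xi^t&=\frac1S\sum_{i\in\mathcal S^t}\big(\mathcal C(c_i^t;\tilde\zeta_i^t)+\lambda\,\mathcal C(a_i^t;\zeta_i^t)\big)-\frac1N\sum_{i=1}^N(c_i^t+\lambda a_i^t).
\end{aligned}\tag{B.1}$$

We use the Ricard–Xu inequality in the form of [24, Proposition 4.3]. For random vectors with $\mathbb E[Y\mid X]=0$ and $p\ge2$,

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.\tag{B.2}$$

We also use two facts about linear recursions. Let $-\mu I\preceq H\preceq LI$ with $\mu>0$, and put $A=I-\eta H$ and $\beta=1+\eta\mu$. Since $x(1-x)^l\le1/(l+1)$ on $[0,1]$,

$$\|A^l\|\le\beta^l,\qquad\|\eta HA^l\|\le\beta^l\max\Big\{\eta\mu,\frac1{l+1}\Big\}.\tag{B.3}$$

If $z^0=0$, $z^{k+1}=z^k-\eta y^k$ and $y^k=Hz^k+p^k$, then

$$z^k=-\eta\sum_{j<k}A^{k-1-j}p^j,\qquad y^k=p^k-\sum_{j<k}\eta HA^{k-1-j}p^j.\tag{B.4}$$

### B.2 Tracking the gradient

**Lemma B.1.** *Take two adapted solutions of (B.1) driven by the same client sets and seeds, and mark their differences by hats. Let $b_t\ge\max_i\|\hat c_i^t\|$ be adapted, let $V_0\ge\lambda^2\max_i\|\hat a_i^0\|^2$, and put $V_{t+1}=(1-\lambda)V_t+\lambda b_t^2$. With probability at least $1-(N+1)(n+1)2^{-\iota}$,*

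$$\|\hat e^t-(1-\lambda)^t\hat e^0\|\le12\iota^4\Gamma\sqrt{V_t}\qquad\text{for all }t\le n.$$

*Proof.* All $L^\iota$ norms below are conditional on $\mathcal F_t$, and $0/0=0$. Suppose an adapted process $Z_t\ge0$ satisfies

$$Z_0\le1,\qquad\|Z_{t+1}\|_\iota\le\max\{1,Z_t\}.\tag{B.5}$$

Then $Z_t^\iota+n-t$ is a nonnegative supermartingale for $t\le n$. The maximal inequality gives $\mathbb P(\max_{t\le n}Z_t>2)\le(n+1)2^{-\iota}$. We apply this to $N+1$ processes.

*Shift errors.* If client $i$ is sampled, (B.2) and (D1) bound the squared $L^\iota$ norm of $\hat a_i^{t+1}-\hat c_i^t$ by

$$\big((1-\alpha)^2+\alpha^2\iota^3\omega\big)\|\hat a_i^t\|^2\le(1-\alpha)\|\hat a_i^t\|^2.$$

After averaging over the sampling, its $\iota$-th moment is at most $(1-\alpha S/N)\|\hat a_i^t\|^\iota\le(1-\lambda)^\iota\|\hat a_i^t\|^\iota$. Hence $\|\hat a_i^{t+1}\|_\iota\le(1-\lambda)\|\hat a_i^t\|+b_t$. Since $(1-\lambda)\sqrt{V_t}+\lambda b_t\le\sqrt{V_{t+1}}$, the process $\lambda\|\hat a_i^t\|/\sqrt{V_t}$ satisfies (B.5).

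*One round of noise.* On the $\mathcal F_t$-event $\mathcal A_t=\{\max_i\lambda\|\hat a_i^t\|\le2\sqrt{V_t}\}$, we have $\|\hat c_i^t\|+\lambda\|\hat a_i^t\|\le b:=b_t+2\sqrt{V_t}$. Split $\hat\xi^t$ into a sampling error and a compression error.

Reveal the sampled clients one at a time. The $j$-th increment of the Doob martingale of $\sum_{i\in\mathcal S^t}(\hat c_i^t+\lambda\hat a_i^t)$ is $\frac{N-S}{N-j}$ times the difference between the drawn vector and the mean of the available vectors. (It is zero if $S=N$.) Its norm is at most $2b$.

Given $\mathcal S^t$, the $S$ compression errors are independent and centered, with $L^\iota$ norm at most $\iota\sqrt\omega\,b$. By (B.2), $\|\hat\xi^t\|_\iota\le\sqrt{\iota/S}\,(2+\iota\sqrt\omega)b$. Therefore

$$\iota\|\hat\xi^t\|_\iota^2\le\sigma^2b^2\quad\text{on }\mathcal A_t,\qquad\sigma^2:=2\iota^4(1+\omega)/S.$$

*Accumulated noise.* Let $X^0=0$, $X^{t+1}=(1-\lambda)X^t+\mathbf 1_{\mathcal A_t}\hat\xi^t$ and $M^2=16\sigma^2/\lambda$. By (B.2),

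$$\|X^{t+1}\|_\iota^2\le(1-\lambda)^2\|X^t\|^2+M^2\lambda\big(V_t/2+b_t^2/8\big).$$

Since $(1-\lambda)^2+\lambda/2\le1-\lambda$, the process $\|X^t\|/(M\sqrt{V_t})$ satisfies (B.5).

With the stated probability, all $N+1$ processes stay at most $2$. Then every $\mathcal A_t$ holds, so $X^t=\hat e^t-(1-\lambda)^t\hat e^0$. Finally, $2M=2\sqrt{32}\,\iota^4(1+\omega)\sqrt N/S\le12\iota^4\Gamma$. ∎

Let $\ell_t=\|x^{t+1}-x^t\|/\eta\le\theta$. Compare the actual run with the zero solution of (B.1), taking $b_t=L\eta\ell_t$ and $V_0=G^2$. Note that $(1-\lambda)^t\|e^0\|\le\sqrt{V_t}$, and put $U_t=169\iota^8\Gamma^2V_t$. Except with probability $2P^{-9}$, for all $T_0\le t\le P^{10}$,

$$\|e^t\|^2\le U_t\le\theta^2/\iota^4,\qquad U_{t+1}=(1-\lambda)U_t+169\lambda\iota^{-6}\ell_t^2.\tag{B.6}$$

The bound on $U_t$ follows from $U_t\le e^{-\iota}U_0+169\iota^{-6}\theta^2$ and $U_0\le P^2\theta^2/\iota^4$.

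For $t\ge T_0$ we have $\ell_t=\min\{\|g^t\|,\theta\}$. Smoothness gives

$$f(x^{t+1})-f(x^t)\le-\eta\ell_t^2+\eta\ell_t\|e^t\|+\tfrac L2\eta^2\ell_t^2\le-\tfrac\eta2\ell_t^2+\eta\|e^t\|^2.\tag{B.7}$$

### B.3 Escape after a loud round

For $\gamma\le\mu\le L$, write $w(\mu)=\lceil\iota/(\eta\mu)\rceil\le W$.

**Lemma B.2.** *Let $H=\nabla^2f(x)$ have smallest eigenvalue $-\mu\le-\gamma$, with unit eigenvector $v$. Start two runs at $x$, without warm-up, with the same shifts and the same future randomness. Suppose their estimators satisfy $g^0-g'^0=sv$ with $s\ge\theta P^{-12}$. Then the probability that both runs are calm in rounds $0,\dots,w(\mu)-1$ is at most $P^{-18}$.*

*Proof.* Write $w=w(\mu)$. Apply Lemma B.1 with $n=w$, $V_0=0$ and $b_k=\max_i\|\hat c_i^k\|$. It fails with probability at most $P^{-18}$. We assume its conclusion and that both runs are calm, and derive a contradiction.

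Both runs then use step size $\eta$ and stay within $\eta w\theta$ of $x$. By (3.1),

$$\rho\theta(\eta w)^2\le4/\iota^2,\qquad L\eta w\ge1.\tag{B.8}$$

Let $z^k=x^k-x'^k$ and $y^k=g^k-g'^k$, and define $m^k$ by

$$y^k=Hz^k+(1-\lambda)^ksv+m^k.$$

Since $y^k=\nabla f(x^k)-\nabla f(x'^k)+\hat e^k$ and $\hat e^0=sv$,

$$\|m^k\|\le12\iota^4\Gamma\sqrt{V_k}+\rho\eta w\theta\|z^k\|.\tag{B.9}$$

Put $\nu=\lambda+\eta\mu\le1$. Formula (B.4) gives

$$z^k=-\frac{\eta s}\nu\big(\beta^k-(1-\lambda)^k\big)v-\eta\sum_{j<k}A^{k-1-j}m^j,\tag{B.10}$$

$$y^k=\frac s\nu\big(\eta\mu\beta^k+\lambda(1-\lambda)^k\big)v+m^k-\sum_{j<k}\eta HA^{k-1-j}m^j.\tag{B.11}$$

Define $E_k=s\beta^k/(1+\nu k)$. We prove by induction that

$$\|m^k\|\le E_k/(4\iota)\qquad(0\le k<w).\tag{B.12}$$

It holds for $k=0$ because $m^0=0$. We will use the inequalities $1+\nu l\le(1+\lambda l)\beta^l$ and $\sum_{j<w}\frac\nu{1+\nu j}\le\sum_{j<w}\frac1{1+j}\le\iota$.

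*Step 1: positions.* Let $k\le w$, and suppose (B.12) holds below $k$. The last term of (B.10) has norm at most $\eta s\beta^k/(4\nu)$. Since $1/\nu\le w$,

$$\|z^k\|\le\frac{5\eta s\beta^k}{4\nu}\le3\eta wE_k.$$

*Step 2: estimators.* Let $k<w$, and suppose (B.12) holds up to and including $k$. Then $\eta\mu k\le\iota$. The first term of (B.11) has norm at most $(\iota+2)E_k$, because

$$\frac{\eta\mu}\nu(1+\nu k)\le1+\iota,\qquad s(1-\lambda)^k\le\frac s{1+\lambda k}\le E_k.$$

By (B.3), the sum in (B.11) has norm at most

$$\frac{s\beta^k}4\sum_{j<k}\frac1{(k-j)(1+\nu j)}=\frac{E_k}4\sum_{j<k}\Big(\frac1{k-j}+\frac\nu{1+\nu j}\Big)\le\frac\iota2E_k.$$

Hence $\|y^k\|\le2\iota E_k$. Now add and subtract $\nabla f_i(x'^k-\eta g^k)$ in $\hat c_i^k$. Assumption 2.1, Step 1 and (B.8) give

$$b_k\le L\eta\|y^k\|+\rho\eta\theta\|z^k\|\le3\iota L\eta E_k.$$

*Step 3: closing the induction.* Let $k<w$, and suppose (B.12) holds below $k$. Step 2 applies to all smaller indices, and $E_{k-l}\le(1+\lambda l)E_k$. Therefore

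$$V_k\le(3\iota L\eta E_k)^2\sum_{l\ge1}\lambda(1-\lambda)^{l-1}(1+\lambda l)^2\le45(\iota L\eta E_k)^2.$$

By (B.9), Step 1 and (B.8), $\|m^k\|\le(84+12)\iota^{-2}E_k\le E_k/(4\iota)$. This proves (B.12).

Finally, (B.10) at $k=w$ and $\beta^w\ge2^\iota$ give

$$\|z^w\|\ge\frac{\eta s}\nu\Big(\frac34\beta^w-1\Big)\ge\frac{\eta\theta P^8}2>2\eta w\theta.$$

This is impossible, since both runs stay within $\eta w\theta$ of $x$. ∎

**Lemma B.3.** *Fix $t\ge T_0$. With probability at most $4P^{-3}$, all of the following hold: round $t$ is loud, $\nabla^2f(x^{t+1})$ has smallest eigenvalue $-\mu\le-\gamma$, and rounds $t+1,\dots,t+w(\mu)$ are calm.*

*Proof.* Condition on $\mathcal F_t$, $\mathcal S^t$ and the messages $u_i^t$. This fixes $x^{t+1}$, all new shifts, and $g^{t+1}-q^t$. The messages $q_i^t$ remain independent. We may assume the eigenvalue condition holds, with unit eigenvector $v$.

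Suppose first that $\|c_i^t\|<\theta P^{-5}$ for all $i\in\mathcal S^t$. By (D1), $\|q^t\|_\iota\le(1+\iota\sqrt\omega)\theta P^{-5}\le r/2$. By Markov's inequality, the round is loud with probability at most $2^{-\iota}$.

Otherwise, apply (D2) to a sampled client with $\|c_i^t\|\ge\theta P^{-5}$. For every $y$,

$$d_{\rm TV}(g^{t+1},g^{t+1}+y)\le BSP^5\|y\|/\theta\le P^6\|y\|/\theta.$$

Let $J=\lceil P^3\rceil$. For $0\le j<J$, continue the algorithm from the estimator $g^{t+1}+j\theta P^{-12}v$, using common future randomness. Let $\mathcal E_j$ be the event that continuation $j$ is calm for its first $w(\mu)$ rounds.

The total variation bound gives $\mathbb P(\mathcal E_j)\ge\mathbb P(\mathcal E_0)-2P^{-3}$. Lemma B.2 gives $\mathbb P(\mathcal E_j\cap\mathcal E_{j'})\le P^{-18}$ for $j\ne j'$. By the Bonferroni inequality,

$$1\ge J\big(\mathbb P(\mathcal E_0)-2P^{-3}\big)-\tfrac12J^2P^{-18}.$$

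Hence $\mathbb P(\mathcal E_0)\le4P^{-3}$. ∎

### B.4 Gradient changes cause loud rounds

**Lemma B.4.** *Except with probability $P^{-19}$, the following holds for all $0\le t_1\le t_2\le T$. If no round in $[t_1,t_2)$ is loud, then $\|\nabla f(x^{t_2})-\nabla f(x^{t_1})\|\le\theta/4$.*

*Proof.* Let $\phi_t$ be the fraction of clients with $\|c_i^t\|\ge\theta P^{-2}$. Given $\mathcal F_t$, at least one of them is sampled with probability at least $\phi_t$.

Condition on such a client set, and take $y$ with $\|y\|=2r$. By (D2), $d_{\rm TV}(q^t,q^t+y)\le2/P\le1/2$. The open balls of radius $r$ around $0$ and $y$ are disjoint, so $2\,\mathbb P(\|q^t\|<r)\le3/2$. It follows that

$$\mathbb P(\text{round }t\text{ is loud}\mid\mathcal F_t)\ge\phi_t/4.$$

For fixed $t_1$, the process

$$\mathbf 1\{\text{no round in }[t_1,t)\text{ is loud}\}\,\exp\Big(\frac14\sum_{t_1\le j<t}\phi_j\Big)$$

is therefore a supermartingale starting at $1$. Apply the maximal inequality and a union bound over $t_1$. Except with probability $Pe^{-\iota}\le P^{-19}$, every interval without a loud round has $\sum_j\phi_j\le4\iota$. Since $\|c_i^j\|\le L\eta\theta$ always, the gradient changes on such an interval by at most $4\iota L\eta\theta+T\theta P^{-2}\le\theta/4$. ∎

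### B.5 Completing the proof

We work on the event that (B.6) and the conclusion of Lemma B.4 hold, and that the event of Lemma B.3 occurs for no $t\in[T_0,T]$. Its probability is at least $1-5P^{-2}\ge1-\delta$.

**The output is correct.** Suppose the rule returns $x^{t+1}$ within $T$ rounds. Then $t\ge T_0$, because $q^t=0$ during the warm-up. By (B.6), $\|\nabla f(x^{t+1})\|\le2\theta\le\epsilon$. An eigenvalue $-\mu\le-\gamma$ is excluded by Lemma B.3, since $w(\mu)\le W$.

**The rule applies within $T$ rounds.** Suppose it does not. Call round $j$ *productive* if $\|g^j\|\ge\theta/4$. We show that many rounds are productive.

Round $T_0$ is not calm, since $\|g^{T_0}\|\ge\epsilon-\theta/\iota^2>\theta$. Partition $[T_0,T)$ into blocks $[t_1,t_2)$, starting a new block at each round that is not calm. In a given block, let $t$ be the first loud round, or $t=t_2-1$ if there is none. For $t_1\le j\le t$, Lemma B.4 and (B.6) give

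$$\|g^j\|\ge\|g^{t_1}\|-\theta/4-2\theta/\iota^2\ge\theta/4.$$

So these rounds are productive. The remaining $n=t_2-1-t$ rounds of the block are calm, and $n<W$ because the rule has not applied.

Suppose $n\ge1$ and the block is not the last one, so that $\|g^{t_2}\|>\theta$. Let $H=\nabla^2f(x^{t+1})$ and $\mu=\max\{\gamma,-\lambda_{\min}(H)\}$. Then $n<w(\mu)$: this follows from $n<W$ if $\mu=\gamma$, and from Lemma B.3 otherwise. Hence $\eta\mu n\le\iota$.

Take $1\le k\le\min\{n,1/(\eta\mu)\}$ and put $j=t_2-k$. For $0\le l\le k$, write

$$g^{j+l}=H(x^{j+l}-x^j)+g^j+m^l.$$

All the points involved lie within $\eta n\theta$ of $x^{t+1}$. Thus

$$\|m^l\|\le2\theta/\iota^2+\rho(\eta n\theta)(\eta k\theta)\le3\theta/\iota^2.$$

By (B.4),

$$g^{t_2}=A^kg^j+m^k-\sum_{l<k}\eta HA^{k-1-l}m^l.$$

Since $\beta^k\le3$ and $\eta\mu\le1/k$, (B.3) gives

$$\theta<3\|g^j\|+(1+3\iota)\,3\theta/\iota^2\le3\|g^j\|+\theta/4.$$

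So round $j$ is productive. This accounts for at least $\min\{n,\lfloor1/(\eta\mu)\rfloor\}\ge n/(2\iota)$ of the $n$ remaining rounds.

Let $D=T-T_0\ge2W$. Discarding fewer than $W$ rounds of the last block, we find at least $(D-W)/(2\iota)\ge D/(4\iota)$ productive rounds. Summing (B.7) gives

$$\frac{D\theta^2}{64\iota}\le\sum_{t=T_0}^{T-1}\ell_t^2\le\frac{2\Delta}\eta+\frac{2D\theta^2}{\iota^4}.$$

Hence $D\le256\,\iota\Delta/(\eta\theta^2)$, which contradicts the definition of $T$. ∎

## Appendix C. Proof of Corollary 3.2

Work on the event of Section B.5. Let $x^s$, with $s\le T$, be the certified point, so that $\|\nabla f(x^s)\|\le2\theta$ and $\nabla^2f(x^s)\succeq\gamma I$. On the ball of radius $\gamma/(2\rho)>8\theta/\gamma$ around $x^s$, the function $f$ is $\gamma/2$-strongly convex. Its minimizer $x^*$ on this ball lies within $4\theta/\gamma$ of $x^s$, so it is a local minimizer of $f$.

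Inside the ball,

$$\|x^{t+1}-x^*\|\le(1-\eta_t\gamma/2)\|x^t-x^*\|+\eta_t\|e^t\|.$$

By (B.6) and induction, $\|x^t-x^*\|\le4\theta/\gamma$ for $s\le t\le P^{10}=2^{\iota/2}$. With $F_t=f(x^t)-f(x^*)$, strong convexity gives $\frac\gamma4\|x^t-x^*\|^2\le F_t\le\|\nabla f(x^t)\|^2/\gamma$.

Let $\Phi_t=F_t+4\eta U_t/\lambda$ and $\varrho=\min\{\eta\gamma,\lambda\}/32$. By (B.6) and (B.7),

$$\Phi_t-\Phi_{t+1}\ge\tfrac\eta4\ell_t^2+3\eta U_t,\qquad\Phi_s\le4\theta^2(1/\gamma+\eta/\lambda).$$

If round $t$ is not calm, the decrease is at least $\eta\theta^2/4\ge\varrho\Phi_s\ge\varrho\Phi_t$. If it is calm, then $\ell_t^2\ge\frac12\|\nabla f(x^t)\|^2-U_t$, and the decrease is at least $\frac{\eta\gamma}8F_t+2\eta U_t\ge\varrho\Phi_t$. In both cases $\Phi_{t+1}\le(1-\varrho)\Phi_t$, and the claim follows. ∎

## Appendix D. Proof of Theorem 4.1

**The function.** Fix smooth, even, compactly supported functions $\psi,\chi\ge0$ on $\mathbb R$ such that:

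- $\psi(s)=s^2$ for $|s|\le3$;
- $\chi(s)=1$ for $|s|\le2$, $\chi(s)=0$ for $|s|\ge3$, and $\chi$ is nonincreasing in $|s|$.

Define

$$f(x)=-\frac12\sum_{j=1}^d\psi(x_j)+\sum_{j=2}^d\chi(x_{j-1})\psi(x_j).$$

Each coordinate occurs in at most three terms. Hence $L,\rho=O(1)$ and $\sup f-\inf f=O(d)$. There is also an absolute constant $M$ with $\|\nabla f(x)\|_\infty\le M$ and $\|\nabla f(x)-\nabla f(y)\|_\infty\le M\|x-y\|_\infty$. On $\mathcal B$ we have $|\partial_1f|=|x_1|>1$.

Every $(\frac12,\frac12)$-SOSP has $|x_j|>3$ for all $j$. To see this, let $j$ be the first index with $|x_j|\le3$. Then $\partial_jf=-x_j+\chi'(x_j)\psi(x_{j+1})$, where the second term is absent if $j=d$. The two terms never have opposite signs, so a gradient of norm at most $\frac12$ forces $|x_j|\le\frac12$. But then $\partial_{jj}f=-1$, a contradiction.

For $j\ge2$ and $|x_j|\le2$,

$$\partial_jf(x)=\kappa x_j,\qquad\kappa=2\chi(x_{j-1})-1\in[-1,1],\tag{D.1}$$

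and $\kappa=1$ when $|x_{j-1}|\le2$.

**The estimator is bounded.** Since $\alpha m\le1$, each coordinate of $h^t$ is a convex combination of $0$ and past partial derivatives. Thus $\|h^t\|_\infty\le M$, and

$$\|g^{t+1}\|_\infty\le(1-\lambda+mM\eta_t)\|g^t\|_\infty+3mM\lambda.$$

For small $c_m$, this gives $\|g^t\|_\infty\le6mM$, and no coordinate moves by more than $1$ in a round.

**One coordinate.** Let $\tau_j$ be the first time at which $|x_j^t|>1$, so $\tau_1=0$. Fix $j\ge2$ and $t<\tau_j$. Let $x,e,a,c$ be the $j$-th coordinates of $x^t$ and of the vectors in (B.1), and mark values at time $t+1$ by $+$. Put $\Phi=x^2+e^2+a^2$.

Formula (D.1) applies at both times, so

$$x^+=(1-\eta_t\kappa)x-\eta_te,\qquad c=\kappa^+(x^+-x)+(\kappa^+-\kappa)x.$$

The bound on $g^t$ gives $c^2\le C_m\eta_t^2\Phi$, where $C_m$ depends only on $m$. The compressor's multipliers have second moment at most $m\le1/\alpha$. Conditionally on $\mathcal F_t$, we therefore have

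$$\mathbb E(e^+)^2\le(1-\lambda)e^2+mc^2+m\lambda^2a^2,\qquad\mathbb E(a^+)^2\le(1-\tfrac\alpha2)a^2+\tfrac2\alpha c^2.$$

Using $\lambda\le\alpha/4$ and taking $c_m$ small,

$$\mathbb E\big[(e^+)^2+(a^+)^2\big]\le(1-\lambda)(e^2+a^2)+\tfrac12\eta_t\Phi.$$

If $t<\tau_{j-1}$, then $\kappa=1$ and $(x^+)^2\le(1-\eta_t)x^2+\eta_te^2$. In all cases, $(x^+)^2\le x^2+5\eta_t\Phi$. Since $\lambda\ge2\eta_t$,

$$\mathbb E[\Phi^+\mid\mathcal F_t]\le\begin{cases}e^{-\eta_t/2}\,\Phi,&t<\tau_{j-1},\\ e^{6\eta_t}\,\Phi,&t\ge\tau_{j-1}.\end{cases}$$

**The exit times grow geometrically.** Let $\Sigma(t)=\sum_{k<t}\eta_k$. The process

$$\Phi_t\exp\Big(\tfrac12\Sigma(t\wedge\tau_{j-1})-6\big[\Sigma(t)-\Sigma(t\wedge\tau_{j-1})\big]\Big),$$

stopped at $\tau_j$, is a nonnegative supermartingale. It starts at $3(x_j^0)^2\le3/(100d)$. With probability at least $0.9$, these processes stay below $\exp(-1)$ for all $j\ge2$ and all $t$.

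On this event, suppose $\tau_j<\infty$. Since $\Phi_{\tau_j}>1$, the exponent at time $\tau_j$ is less than $-1$. This forces $\tau_{j-1}<\tau_j$ and

$$2+\Sigma(\tau_j)\ge\tfrac{13}{12}\big(2+\Sigma(\tau_{j-1})\big).$$

So either $\tau_d=\infty$, or $\Sigma(\tau_d)\ge2\big((13/12)^{d-1}-1\big)$. Taking $c_m\le1/7$ gives $\tau_d\ge7\Sigma(\tau_d)\ge(13/12)^{d-1}$. Before time $\tau_d$ we have $|x_d^t|\le1$, so no iterate is a $(\frac12,\frac12)$-SOSP. ∎
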